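\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Mt}{\widetilde{M}}
\DeclareMathOperator{\CM}{cm}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\pspan}{pspan}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}

\title{Computing the cosine measure of an infinite set\\ relative to a subspace}
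\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Audet, Hare and Jarry-Bolduc defined the cosine measure of an arbitrary set of
directions relative to an arbitrary subspace. They computed it for a finite set
relative to its own span, and left algorithms for infinite sets open. This paper
treats every subspace and every set described by $k$ second-order cone
constraints. The class includes finite unions of vectors, subspaces, polyhedral
cones and ellipsoidal cones of any dimensions. A deterministic algorithm finds a
positive cosine measure to within a factor $1+\eps$ in time $(1/\eps)^{O(k)}$
times a fixed polynomial in the input size and in the logarithm of the reciprocal
of the measure. The dimension does not enter the exponent. Under the Exponential
Time Hypothesis, the exponent $O(k)$ is optimal, and no exact algorithm runs in
time $f(k)$ times a polynomial.
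\end{abstract}

\section{Introduction}\label{sec:intro}

A direct-search method looks for descent along a prescribed set of directions $D$.
Its convergence bounds depend on the \emph{cosine measure} of $D$ \cite{KLT}, which
is the cosine of the largest angle that a vector can make with its nearest
direction in $D$. With subspace decomposition methods in mind, Audet, Hare and
Jarry-Bolduc \cite{AHJ} defined the cosine measure $\CM_L(D)$ \emph{relative to a
subspace} $L$, and allowed $D$ to be infinite. Their main algorithmic theorem
computes $\CM_L(D)$ and the cosine vectors when $D$ is finite and $L=\spann(D)$.
For a set of $k$ vectors, their algorithm examines at most $2^k$ subsets. They
single out infinite sets as a direction for further research.

Other algorithms for finite sets appear in \cite{HJ,HJKR,HS,Regis}. Hare and Sun
\cite{HS} rewrite the problem as the maximization of a norm over a polytope. Jones
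and McPartlon \cite{JM} show that approximation within some constant factor is
NP-hard. For infinite sets such as a union of $k$ subspaces of $\R^n$, the closest
published results that we know concern quadratic programming. Systems of $k$
quadratic constraints can be solved in polynomial time for each fixed $k$
\cite{Barvinok,Bienstock,GP,KR}. However, the degree of the polynomial grows with
$k$; the bound in \cite{GP} is $n^{O(k)}$ operations. For centered ellipsoids,
semidefinite relaxation runs in polynomial time, but can lose a factor of order
$\log k$ in the squared norm \cite{NRT}.

This paper has two aims. The first is to show that, at fixed relative accuracy, $k$
infinite pieces of arbitrary dimension can be handled at the same
single-exponential cost as $k$ vectors. Theorem \ref{thm:main} approximates
$\CM_L(D)$ within a factor $1+\eps$, for any subspace $L$, in time
$(1/\eps)^{O(k)}$ times a polynomial of fixed degree. Relative accuracy is the
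relevant notion, because convergence bounds involve the reciprocal of the cosine
measure. The second aim is to show that this running time has the right form.
Under the Exponential Time Hypothesis, Theorem \ref{thm:lower} rules out the
exponent $o(k)$, and shows that for infinite sets exactness cannot be kept at this
cost. Along the way we obtain an approximation scheme for maximizing a Euclidean
norm subject to $k$ second-order cone constraints (Theorem \ref{thm:norm}).

Section \ref{sec:prel} fixes the notation and defines a \emph{conic description},
which is how an infinite set is given to the algorithm. Section \ref{sec:prop}
constructs such descriptions and converts the problem to a centered norm
maximization problem. Section \ref{sec:relax} studies a relaxation whose solutions
consist of a point and a covariance matrix, and confines the point to a short list
of subspaces of dimension $O(k)$. Section \ref{sec:algo} contains the algorithm,
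its proof of correctness and the lower bound. Section \ref{sec:conc} reviews the
results and their limits.

\section{Notation and Preliminaries}\label{sec:prel}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator
norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. We write $A\preceq B$
when $B-A$ is positive semidefinite, and $a^+=\max\{a,0\}$. The orthogonal
projector onto a subspace $V$ is $\Proj_V$, and the polar of a cone $K$ is
$K^\circ$. Throughout, $D\subseteq\R^n$ is a nonempty set of nonzero vectors and
$L\neq\{0\}$ is a subspace of $\R^n$.

\begin{definition}[cosine measure relative to $L$, \cite{AHJ}]
Set
\[
h_D(u)=\sup_{d\in D}\frac{u^\top d}{\|d\|}
\qquad\text{and}\qquad
\CM_L(D)=\min_{u\in L,\ \|u\|=1}h_D(u).
\]
The minimizers are the \emph{cosine vectors} of $D$ relative to $L$.
\end{definition}

\begin{definition}[conic function, conic description]\label{def:conic}
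A \emph{conic function} has the form $\varphi(x)=c^\top x+\sqrt{x^\top Ax}$, where
$c$ and $A\succeq0$ are rational. A \emph{conic description of $D$ of order $k$}
consists of conic functions $\varphi_1,\dots,\varphi_k$ on $\R^n\times\R^p$ and a
rational $\kappa\ge1$ such that, for all $u\in\R^n$,
\[
h_D(u)^+=\min_{z\in\R^p}\ \max_{1\le i\le k}\varphi_i(u,z),
\]
and the minimum is attained at some $z$ with $\|z\|\le\kappa\|u\|$.
\end{definition}

No restriction is placed on $n$, on $p\ge0$, or on the ranks of the matrices.
Subspaces are given by rational bases. Running times count bit operations, and
$\sigma$ denotes the binary length of the whole input. All constants hidden in
$O(\cdot)$ are absolute.

We use two standard computational tools. The first is the ellipsoid method,
applied to the hypograph of a function \cite[Section 4.3]{GLS}.

\begin{fact}\label{fact:convex}
Let $K$ be a convex body with a known inner ball, a known outer ball and a
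polynomial-time membership test. Let $f$ be concave on $K$, with a known Lipschitz
constant, and computable to any number of bits in polynomial time. A rational
$x\in K$ with $f(x)\ge\max_Kf-\gamma$ can be found in time polynomial in the binary
length of these data and of $\gamma>0$.
\end{fact}

The second follows by diagonalizing numerically \cite{PC}, factoring the
orthogonal matrix into reflections, and rounding their normal vectors.

\begin{fact}\label{fact:eig}
Given a rational $M\succeq0$ and a rational $\gamma>0$, one can find in polynomial
time a matrix $\Mt\succeq0$ with $\|M-\Mt\|\le\gamma$, together with its
eigenvalues and an orthonormal eigenbasis, all rational.
\end{fact}

\section{Properties of sets with a conic description}\label{sec:prop}

We first check that Definition \ref{def:conic} covers the usual infinite sets of
directions. By an \emph{ellipsoid} we mean a set
$\{c+A^{1/2}\zeta:\|\zeta\|\le1\}$ with $c$ and $A\succeq0$ rational. It may have
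any dimension, including $0$, and its support function is conic.

\begin{proposition}\label{prop:examples}
The following sets have conic descriptions of the stated orders. All data are
rational, and all subspaces and cones differ from $\{0\}$.
\begin{enumerate}[(i)]
\item For a subspace $U$, the set $U\setminus\{0\}$ has order $1$. If $c\perp U$
and $\|c\|<1$, the sphere $\{d\in c+U:\|d\|=1\}$ has order $2$.
\item Let $K=\pspan(E_1\cup\dots\cup E_s)$ for ellipsoids $E_j$. Suppose that
$\theta>0$ is given with $\theta d\in\conv(\{0\}\cup E_1\cup\dots\cup E_s)$ for
every unit $d\in K$. Then $K\setminus\{0\}$ has order $s+2$.
\item If $K=\{d:a_j^\top d\le0,\ j=1,\dots,s\}$, then $K\setminus\{0\}$ has order
$s+2$.
\item A union of sets of orders $k_1,\dots,k_q$ has order $k_1+\dots+k_q$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For the subspace, $h_D(u)=\|\Proj_Uu\|$. For the sphere,
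$h_D(u)=c^\top u+\sqrt{1-\|c\|^2}\,\|\Proj_Uu\|$, and the second function is $0$.

(ii) For a convex cone $K$ and $D=K\setminus\{0\}$, Moreau's decomposition gives
$h_D(u)^+=\dist(u,K^\circ)$. Let $\psi_j$ be the support function of $E_j$ and set
$\psi=\theta^{-1}\max_j\psi_j^+$. Then $\psi$ vanishes on $K^\circ$, and the choice
of $\theta$ gives $\dist(z,K^\circ)\le\psi(z)$. Hence
\[
\dist(u,K^\circ)=\min_z\big(\|u-z\|+\psi(z)\big)
=\min_{z,t}\ \max\big\{2\|u-z\|+t,\ 2\psi(z)-t\big\}.
\]
The last maximum is a maximum of $s+2$ conic functions. The minimum is attained
when $z$ is the projection of $u$ onto $K^\circ$ and $t=-\|u-z\|$. In that case
$\|(z,t)\|=\|u\|$.

(iii) Here $K^\circ=\pspan\{a_1,\dots,a_s\}$. For a rational
$\alpha\ge\sum_j\|a_j\|$, we have
\[
\dist(u,K^\circ)=\min_{z\in\R^s}\Big(\big\|u-\textstyle\sum_jz_ja_j\big\|
+\alpha\max_j(-z_j)^+\Big).
\]
Introduce $t$ as in (ii). By Carath\'eodory's theorem, some minimizer $z\ge0$ is
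supported on linearly independent vectors $a_j$. Cramer's rule then gives a valid
$\kappa$ of polynomial length.

(iv) Use separate auxiliary variables for each set, and add the constants
$\kappa$.
\end{proof}

\begin{example}
If the $E_j$ in (ii) are points, a valid $\theta$ of polynomial length again comes
from Carath\'eodory's theorem and Cramer's rule. Thus a set of $q$ vectors has
order $3q$, and a cone with $s$ generators has order $s+2$. A cone over one
ellipsoid that misses the origin has order $3$, with $\theta$ any positive lower
bound on the distance from the origin to the ellipsoid. The directions available to
a method that searches in subspaces $U_1,\dots,U_k$ form a set of order $k$, and
\[
\CM_L(D)=\min_{u\in L,\ \|u\|=1}\ \max_i\|\Proj_{U_i}u\|.
\]
\end{example}

As in the finite case \cite{HS}, we pass to a norm maximization problem.

\begin{lemma}\label{lem:polar}
Let $D$ have a conic description and let $\eta>0$. Define
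\[
F=\Big\{(u,z)\in L\times\R^p:\ \varphi_i(u,z)\le1\text{ for all }i,\quad
\tfrac{\eta}{2\kappa}\|(u,z)\|\le1\Big\}.
\]
Then $h_D(u)\le1$ on $F$, and $\max_F\|u\|\ge1/\max\{\CM_L(D),\eta\}$.
\end{lemma}

\begin{proof}
The first claim holds by definition. Let $u$ be a cosine vector divided by
$\max\{\CM_L(D),\eta\}$. Then $h_D(u)^+\le1$ and $\|u\|\le1/\eta$. The minimizer
$z$ in Definition \ref{def:conic} gives a point $(u,z)\in F$.
\end{proof}

Write $u$ in a basis of $L$, and increase $k$ by one to count the last constraint.
The problem then takes the form
\begin{equation}\label{eq:NM}
R=\max_{x\in F}\|Cx\|,\qquad
F=\big\{x\in\R^N:\ \varphi_i(x)=c_i^\top x+\sqrt{x^\top A_ix}\le1,\
i=1,\dots,k\big\},
\end{equation}
where $C\ne0$ is a rational $m\times N$ matrix, $c_k=0$ and $A_k\succ0$. The set
$F$ lies between two balls about the origin with radii $2^{\pm\sigma^{O(1)}}$.

The origin may be very badly placed in $F$. The next lemma moves it to an
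approximate analytic center, a device from interior-point theory \cite{NN}. This
keeps the conditioning of $F$ out of the exponential part of the running time.

\begin{lemma}\label{lem:center}
In polynomial time one can find a rational $x^0\in F$ and conic functions
$\tilde\varphi_i(x)=\tilde c_i^\top x+(x^\top\tilde A_ix)^{1/2}$, with
$\tilde A_k\succ0$, such that
\[
F-x^0=\{x:\tilde\varphi_i(x)\le1,\ i=1,\dots,k\}
\qquad\text{and}\qquad
\sum_{i=1}^k(1-\tilde c_i^\top x)\le8k\quad\text{on }F-x^0.
\]
\end{lemma}

\begin{proof}
The $i$th constraint says that $p_i(x)=(1-c_i^\top x,A_i^{1/2}x)$ lies in the
Lorentz cone. Let
\[
B_i(x,x')=(1-c_i^\top x)(1-c_i^\top x')-x^\top A_ix',\qquad Q_i(x)=B_i(x,x).
\]
On $F$, the reverse Cauchy--Schwarz inequality gives
$B_i(x,x')\ge\sqrt{Q_i(x)Q_i(x')}\ge0$. Also
\begin{equation}\label{eq:mix}
Q_i((1-\theta)x+\theta x')
=(1-\theta)^2Q_i(x)+2\theta(1-\theta)B_i(x,x')+\theta^2Q_i(x').
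\end{equation}
So $\sqrt{Q_i}$ is concave on $F$, and hence so is $\log Q_i$.

Take $x'=0$ and $\theta=1/(8k)$ in \eqref{eq:mix}. It follows that
$Q_i\ge\theta^2$ on $(1-\theta)F$. It also follows that the maximum of
$\prod_iQ_i$ on $(1-\theta)F$ is at least $(1-\theta)^{2k}\ge3/4$ times its maximum
on $F$. Fact \ref{fact:convex}, applied to $\sum_i\log Q_i$ on $(1-\theta)F$,
yields $x^0$ with $\prod_iQ_i(x^0)\ge\frac12\max_F\prod_iQ_i$.

Put $\ell_i(x)=B_i(x^0,x)/Q_i(x^0)$, which is nonnegative on $F$. Apply
\eqref{eq:mix} to $x^0$ and $x\in F$ with $\theta=1/(k+1)$. This gives
\[
2\ \ge\ \Big(\frac{k}{k+1}\Big)^{2k}\prod_i\Big(1+\frac{2\ell_i(x)}k\Big)
\ \ge\ e^{-2}\Big(1+\frac2k\sum_i\ell_i(x)\Big).
\]
Thus $\sum_i\ell_i\le8k$ on $F$.

Some Lorentz transformation, multiplied by $Q_i(x^0)^{-1/2}$, preserves the cone
and sends $p_i(x^0)$ to $(1,0)$. It sends $p_i(x^0+x)$ to a vector of the form
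$(1-\tilde c_i^\top x,G_ix)$, where
\[
1-\tilde c_i^\top x=\ell_i(x^0+x),\qquad
\|G_ix\|^2=\ell_i(x^0+x)^2-\frac{Q_i(x^0+x)}{Q_i(x^0)}.
\]
These formulas give rational $\tilde c_i$ and $\tilde A_i=G_i^\top G_i$. Finally,
if $G_kx=0$, then $p_k(x^0+x)$ is a multiple of $p_k(x^0)$. Both have first
coordinate $1$ and $A_k\succ0$, so $x=0$. Hence $\tilde A_k\succ0$.
\end{proof}

\section{A relaxation of the cosine measure problem}\label{sec:relax}

Translate by $x^0$, drop the tildes, and scale $C$ by a power of two. The objective
becomes $\|y(x)\|$, where $y(x)=b+Cx$ and $b=Cx^0$. In this section we assume
\begin{equation}\label{eq:standing}
A_k\succ0,\qquad \sum_i(1-c_i^\top x)\le8k\ \text{ on }F,\qquad
\tfrac12\le R=\max_F\|y(x)\|\le1.
\end{equation}
In particular $\|b\|\le1$. Let $\eps\le2^{-30}$ be a power of two, and set
\[
\delta=\frac{\eps}{k+1},\qquad\tau=\eps^4.
\]

We replace a point $x$ by a pair $(x,\Gamma)$, to be read as a mean and a
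covariance. The covariance of $y$ is required to be small in every direction.
Define
\begin{align*}
\cS&=\{\Gamma\succeq0:\ C\Gamma C^\top\preceq\delta I\},
& s(\Gamma)&=\tr(C\Gamma C^\top),\\
\rho_i(x,\Gamma)&=\sqrt{\eps^2+x^\top A_ix+\tr(A_i\Gamma)},
& H_i(x,\Gamma)&=c_i^\top x+\rho_i(x,\Gamma),
\end{align*}
and, for $a\in\{1,3\}$,
\[
\cR_a=\{(x,\Gamma)\in\R^N\times\cS:\ H_i(x,\Gamma)\le1+a\eps\text{ for all }i\}.
\]
We have $F\times\{0\}\subseteq\cR_1\subseteq\cR_3$. If $(x,\Gamma)\in\cR_3$, then
$x/(1+3\eps)\in F$. So \eqref{eq:standing} gives
\begin{equation}\label{eq:rho}
\sum_i\rho_i(x,\Gamma)\le\sum_i(1+3\eps-c_i^\top x)\le9k\qquad\text{on }\cR_3.
\end{equation}
As $A_k\succ0$, both sets $\cR_a$ are compact.

\subsection{Rounding a pair to a point}

The relaxation loses only $O(\eps)$. To see this, we spend the covariance in small
steps that are nearly orthogonal to the gradients of the constraints. Walks of this
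type come from discrepancy theory. See \cite{LM} for the random version, and
\cite{JM,LRR} for deterministic versions with an exponential potential.

\begin{lemma}\label{lem:round}
For every $(x,\Gamma)\in\cR_3$ there is $\hat x\in F$ with
\[
\|y(\hat x)\|^2\ge\|y(x)\|^2+s(\Gamma)-60\eps.
\]
In particular, $\|y(x)\|^2+s(\Gamma)\le2$ on $\cR_3$. If the pair is rational, a
rational $\hat x$ can be found in time polynomial in its length, $\sigma$ and
$1/\eps$.
\end{lemma}

\begin{proof}
For $\xi\in\R^N$ and $t\in[0,1]$, let $x_\xi=x+\Gamma^{1/2}\xi$ and
\[
f_0(\xi,t)=-\sqrt{1+\|y(x_\xi)\|^2+(1-t)s(\Gamma)},\qquad
f_i(\xi,t)=H_i\big(x_\xi,(1-t)\Gamma\big)\quad(1\le i\le k).
\]
Each of these is an affine function of $\xi$ plus or minus $\sqrt S$, where
\[
S=S_0+\|p+G\xi\|^2+(1-t)\|G\|_F^2,\qquad S_0\ge\eps^2,
\]
for some vector $p$. For $i\ge1$, the matrix is $G=A_i^{1/2}\Gamma^{1/2}$, and
$\|G\|_F\le9k$ by \eqref{eq:rho}. For $i=0$, it is $G=C\Gamma^{1/2}$, and
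$\|G\|^2\le\delta$. Since $\|p+G\xi\|\le\sqrt S$, the partial derivatives of
$\sqrt S$ of orders one to three are bounded on $\R^N\times[0,1]$ by a polynomial
in $N$, $k$ and $1/\eps$.

Let $\beta=k/\eps$, and let $\nabla$ denote the gradient in $\xi$. At a point
$(\xi,t)$, approximate the $k+1$ gradients $\nabla f_i$ within $1/\beta$ by
rational vectors. Let $\Pi$ be the projector onto the orthogonal complement of
these vectors. Then $\|\Pi\nabla f_i\|\le1/\beta$, and $I-\Pi$ has rank at most
$k+1$. Write $\cL f=\partial_tf+\frac12\tr(\Pi\nabla^2f)$. Differentiation gives
\[
\cL\sqrt S=-\frac{\tr\big((I-\Pi)G^\top G\big)+\|\Pi\nabla\sqrt S\|^2}{2\sqrt S}.
\]
Hence $\cL f_i\le0$ for $i\ge1$, and
$\cL f_0\le\frac12\big((k+1)\delta+\beta^{-2}\big)\le\eps$.

Let $\alpha$ be the reciprocal of a positive integer and let $T=N/\alpha^2$.
Consider the $2N$ moves from $(\xi,t)$ to $(\xi\pm\alpha\Pi e_j,\,t+1/T)$, where
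the $e_j$ are the coordinate vectors. The displacement in $\xi$ has mean $0$ and
covariance $\Pi/T$. Let $\Delta_i$ be the change in $f_i$. By Taylor's theorem, the
average of $e^{\beta\Delta_i}$ over the moves is at most
\[
1+\frac{\beta\cL f_i+\frac12\beta^2\|\Pi\nabla f_i\|^2}{T}+K\alpha^3
\ \le\ 1+\frac{k+\frac12}{T}+K\alpha^3,
\]
provided that $\alpha\le1/K$, where $K$ is a fixed polynomial in $N$, $k$ and
$1/\eps$. The affine part of $f_i$ does not affect $K$, because it enters
$\Delta_i$ only through $\Pi\nabla f_i$. Choose $1/\alpha=\lceil4NK\rceil$, so that
$K\alpha^3\le1/(4T)$. Then some move increases
\[
\Psi(\xi,t)=\log\sum_{i=0}^k\exp\big(\beta(f_i(\xi,t)-f_i(0,0))\big)
\]
by at most $(k+\frac34)/T$.

Start at $(0,0)$ and make $T$ moves. Each time, evaluate $\Psi$ within $1/(16T)$ at
the $2N$ candidates and take the best. Then round $\xi$ to a fixed polynomial number
of bits, changing $\Psi$ by at most $1/(8T)$. At the end,
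$\Psi\le\log(k+1)+k+1\le3k$. So $f_i(\xi,1)\le f_i(0,0)+3\eps$ for all $i$.

In particular, $\varphi_i(x_\xi)\le1+6\eps$. Choose a rational $x'$ near $x_\xi$
with $\varphi_i(x')\le1+7\eps$ for all $i$ and $\|y(x')-y(x_\xi)\|\le\eps$. Put
$\hat x=x'/(1+7\eps)\in F$. As $\|C\hat x\|\le2$, we have
$\|y(x')-y(\hat x)\|\le14\eps$. The inequality for $f_0$ now gives
\[
\sqrt{1+\|y(x)\|^2+s(\Gamma)}\le\sqrt{1+\|y(\hat x)\|^2}+18\eps.
\]
Square both sides and use $\|y(\hat x)\|\le1$.
\end{proof}

\subsection{Locating a maximizer from its multipliers}

Let $P$ be a rational $d\times m$ matrix with $\|P\|\le1$, and let $g\in\R^d$ be
rational with $\|g\|\le\eps$. We study the maximizers on $\cR_1$ of
\[
J_{P,g}(x,\Gamma)=\|Py(x)+g\|^2+(1+\eps)\,s(\Gamma).
\]
The algorithm never solves this nonconvex problem. It only needs a short list of
subspaces, one of which passes near $Py(x)+g$ for a maximizer $(x,\Gamma)$. The
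factor $1+\eps$ favours the covariance slightly, and this will bound the dimension
of the subspace.

The list is indexed by a grid of multipliers. Let $\Lambda$ consist of the vectors
$\mu\in\R^k$ of the form
\[
\mu_i=\frac{\tau^4j_i}{k\,n_i^2},\qquad j_i,n_i\text{ positive integers},\qquad
\sum_in_i\le10k,\qquad\sum_i\mu_i\le\frac7\eps.
\]
There are at most $(10e)^k$ choices of $(n_i)$. The positive integers
$\lceil j_i/n_i^2\rceil$ have sum at most $8k/\tau^5$, so they can be chosen in at
most $(8e/\tau^5)^k$ ways. This leaves $\prod_in_i^2\le100^k$ choices of $(j_i)$.
Therefore
\begin{equation}\label{eq:grid}
|\Lambda|\le\tau^{-6k}=\eps^{-24k},
\end{equation}
and $\Lambda$ can be listed in time $\eps^{-O(k)}$.

For $\mu\in\Lambda$, set $A_\mu=\sum_i\mu_iA_i\succ0$ and
\[
M_\mu=PCA_\mu^{-1}C^\top P^\top,\qquad
U_\mu=\spann\{PCA_\mu^{-1}c_i:\ i=1,\dots,k\}.
\]
Let $\Mt_\mu$ approximate $M_\mu$ within $\tau^2$, as in Fact \ref{fact:eig}. Let
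$Z_\mu$ be spanned by the eigenvectors of $\Mt_\mu$ with eigenvalues in
$[1-\tau,1+\tau]$. Let $T_\mu$ be the linear map that is zero on $Z_\mu$ and
inverts $I-\Mt_\mu$ on $Z_\mu^\perp$. These objects depend on $P$ but not on $g$.
Finally, put
\[
V(P,g,\mu)=Z_\mu+T_\mu\big(U_\mu+\spann\{Pb+g\}\big).
\]
This rational subspace of $\R^d$ can be computed in polynomial time. Its dimension
is at most $\dim Z_\mu+k+1$.

\begin{lemma}\label{lem:mult}
Let $(x,\Gamma)$ maximize $J_{P,g}$ on $\cR_1$, and let $\bar y=Py(x)+g$. Then
$\|\bar y\|\le\frac32$, and some $\mu\in\Lambda$ has the following properties.
\begin{enumerate}[(i)]
\item $(1+\eps)s(\Gamma')-\tr(A_\mu\Gamma')\le3$ for every $\Gamma'\in\cS$.
\item $(I-\Mt_\mu)\bar y=Pb+g+u+\omega$, where $u\in U_\mu$ and
$\|(I+\Mt_\mu)^{-1/2}\omega\|\le3\tau^2$.
\item $\dist(\bar y,V(P,g,\mu))\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{lem:round} gives $\|\bar y\|\le\frac32$, $\|Cx\|\le\frac52$ and
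$s(\Gamma)\le2$. The functions $J_{P,g}$ and $H_i$ are smooth, and $\R^N\times\cS$
is convex. So the Fritz John conditions provide $\nu_0,\dots,\nu_k\ge0$, not all
zero, with two properties. First, $\nu_i=0$ when the $i$th constraint is inactive.
Second, the derivative of
\[
\tfrac12\nu_0J_{P,g}-\sum_{i=1}^k\nu_iH_i
\]
at $(x,\Gamma)$ is nonpositive in the direction of every point of $\R^N\times\cS$.

The direction $(-x,-2\Gamma)$ points toward $(x/2,0)$. Along it, an active $H_i$
has derivative $-H_i+\eps^2/\rho_i\le-1$, and $\frac12J_{P,g}$ has derivative
$-\bar y^\top PCx-(1+\eps)s(\Gamma)\ge-6$. Hence $\sum_{i\ge1}\nu_i\le6\nu_0$, and
we may take $\nu_0=1$. Put $\lambda_i=\nu_i/\rho_i$ and
$A_\lambda=\sum_i\lambda_iA_i$. Then $\sum_i\lambda_i\le6/\eps$. Varying $x$ and
$\Gamma$ separately gives
\begin{gather}
C^\top P^\top\bar y=A_\lambda x+\sum_{i=1}^k\nu_ic_i,\label{eq:statx}\\
(1+\eps)s(\Gamma')-\tr(A_\lambda\Gamma')
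\le(1+\eps)s(\Gamma)-\tr(A_\lambda\Gamma)\le3
\qquad(\Gamma'\in\cS).\label{eq:statG}
\end{gather}

Let $n_i=\lceil\rho_i\rceil$, and let $\mu_i$ be the least positive multiple of
$\tau^4/(kn_i^2)$ that is at least $\lambda_i$. By \eqref{eq:rho}, $\mu\in\Lambda$.
Since $A_\mu\succeq A_\lambda$, (i) follows from \eqref{eq:statG}.

The matrix $E=A_\mu-A_\lambda$ satisfies $0\preceq E\preceq A_\mu$, so
\[
\|A_\mu^{-1/2}Ex\|^2\le x^\top Ex\le\sum_i(\mu_i-\lambda_i)\rho_i^2\le\tau^4.
\]
Multiply \eqref{eq:statx} by $PCA_\mu^{-1}$ and substitute $PCx=\bar y-Pb-g$. We
obtain
\[
(I-M_\mu)\bar y=Pb+g+u+\omega_0,\qquad u\in U_\mu,\qquad
\omega_0=PCA_\mu^{-1}Ex.
\]
With $G=PCA_\mu^{-1/2}$ we have $M_\mu=GG^\top$, so
$\|(I+M_\mu)^{-1/2}G\|\le1$. Thus $\|(I+M_\mu)^{-1/2}\omega_0\|\le\tau^2$. Since
$(I+\Mt_\mu)^{-1}\preceq(1+\tau^2)(I+M_\mu)^{-1}$, part (ii) holds with
$\omega=\omega_0+(M_\mu-\Mt_\mu)\bar y$.

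Finally, $\bar y=\Proj_{Z_\mu}\bar y+T_\mu(I-\Mt_\mu)\bar y$. By (ii), the distance
in (iii) is at most $\|T_\mu\omega\|$. If $t\ge0$ and $|1-t|\ge\tau$, then
$\sqrt{1+t}/|1-t|\le3/(2\tau)$. Hence $\|T_\mu\omega\|\le5\tau\le\eps$.
\end{proof}

\subsection{Bounding the dimension}

We bound $\dim Z_\mu$ in two stages. The first removes the dependence on the
ambient dimension.

\begin{proposition}\label{prop:first}
Let $(x,\Gamma)$ maximize $J_{I,0}$ on $\cR_1$. For some $\mu\in\Lambda$, the
subspace $V=V(I,0,\mu)$ satisfies $\dim V\le13k/\eps^2$ and
$\dist(y(x),V)\le\eps$.
\end{proposition}

\begin{proof}
Take $\mu$ from Lemma \ref{lem:mult} and let $q=\dim Z_\mu$. By Weyl's inequality,
$M_\mu$ has orthonormal eigenvectors $v_1,\dots,v_q$ with eigenvalues
$t_l\ge1-2\tau$. The vectors $z_l=A_\mu^{-1}C^\top v_l/t_l$ satisfy
\[
Cz_l=v_l,\qquad z_l^\top A_\mu z_l=1/t_l\le1+\eps/2.
\]
So $\Gamma'=\delta\sum_lz_lz_l^\top$ belongs to $\cS$, and Lemma \ref{lem:mult}(i)
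gives $q\delta\eps/2\le3$. Thus $q\le12k/\eps^2$, and
$\dim V\le q+k+1\le13k/\eps^2$.
\end{proof}

A net of this subspace would have size exponential in $k/\eps^2$. The second stage
lowers the dimension to $O(k)$ by perturbing the objective. A similar combination
of a Gaussian perturbation with a union bound over multipliers is used for low-rank
semidefinite programs in \cite{BBJN}. Here the perturbation is found
deterministically.

\begin{proposition}\label{prop:second}
Suppose that $P$ has $d\le13k/\eps^2$ rows. In time $\eps^{-O(k)}$ times a
polynomial in the length of the data, one can find a rational $g$ with
$\|g\|\le\eps$ and the following property. For every maximizer $(x,\Gamma)$ of
$J_{P,g}$ on $\cR_1$, some $\mu\in\Lambda$ satisfies
\[
\dim V(P,g,\mu)\le28k\qquad\text{and}\qquad
\dist\big(Py(x)+g,V(P,g,\mu)\big)\le\eps.
\]
\end{proposition}

\begin{proof}
The case $d=0$ is trivial. Call $\mu\in\Lambda$ \emph{crowded} if
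$\dim Z_\mu\ge27k$. For each crowded $\mu$, choose a rational subspace
$Y_\mu\subseteq Z_\mu\cap U_\mu^\perp$ of dimension $j=26k$. These choices do not
involve $g$. If a crowded $\mu$ satisfies Lemma \ref{lem:mult}(ii), then projecting
that identity onto $Y_\mu$ gives
\[
\|\Proj_{Y_\mu}(Pb+g)\|\le\tfrac32\tau+3\tau^2\sqrt{2+\tau}\le2\tau.
\]
It therefore suffices to find $g$ with $\Phi(g)<1$, where
\[
\Phi(g)=\frac{\|g\|^2}{\eps^2}+\sum_{\mu\text{ crowded}}
\exp\Big(j-\frac{j}{4\tau^2}\,\|\Proj_{Y_\mu}(Pb+g)\|^2\Big).
\]
Indeed, such a $g$ has $\|g\|<\eps$, and the $\mu$ given by Lemma \ref{lem:mult}
cannot be crowded.

Let $g$ have independent centered Gaussian coordinates of variance
$v=\eps^4/(52k)$. The first term of $\Phi$ has expectation at most $1/4$. Each
exponential term has expectation at most
\[
e^j\Big(1+\frac{jv}{2\tau^2}\Big)^{-j/2}
\le\Big(\frac{2e\tau}{\eps^2}\Big)^j\le\eps^{26k}.
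\]
By \eqref{eq:grid}, the expectation of $\Phi$ is at most $1/2$.

We now use the method of conditional expectations. Let $\Phi_l(g_1,\dots,g_l)$ be
the expectation of $\Phi$ given the first $l$ coordinates. If $\Phi_{l-1}<1$, then
some $g_l$ has $\Phi_l\le\Phi_{l-1}$. This $g_l$ lies in $[-\eps,\eps]$, because
$\Phi_l\ge g_l^2/\eps^2$. Each exponential term of $\Phi$ has Lipschitz constant at
most $e^j\sqrt j/\tau$. So $\Phi_l$ is $\eps^{-O(k)}$-Lipschitz in $g_l$ on that
interval. Each term of $\Phi_l$ is a Gaussian integral in closed form, and can be
evaluated to high precision in polynomial time. A search over $\eps^{-O(k)}$
equally spaced values thus finds $g_l$ with $\Phi_l\le\Phi_{l-1}+1/(4d)$. After $d$
steps, $\Phi(g)\le3/4$.
\end{proof}

\section{Computing the cosine measure of an infinite set}\label{sec:algo}

Once $Py(x)+g$ and the numbers $\rho_i$ are known approximately, the remaining
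problem is convex. For $r\in\R^k$ with positive entries, define the convex
functions
\begin{equation}\label{eq:major}
H_i^r(x,\Gamma)=c_i^\top x+\frac{\rho_i^2+r_i^2}{2r_i}
=H_i(x,\Gamma)+\frac{(r_i-\rho_i)^2}{2r_i}.
\end{equation}
Given also $P$, $g$ and $w\in\R^d$, define the concave function
\[
\Theta(x,\Gamma)=2w^\top(Py(x)+g)-\|w\|^2+s(\Gamma)
-\frac{N+10}{\eps}\,\max_i\big(H_i^r(x,\Gamma)-1-2\eps\big)^+.
\]
We maximize it over
\[
\mathcal{B}=\{(x,\Gamma):\ x\in2F,\ \Gamma\in\cS,\ \tr(A_k\Gamma)\le81k^2\}.
\]
This convex body contains $\cR_1$, by \eqref{eq:rho}. It also contains a ball about
$(0,tI)$ for a small $t>0$, where $t$ and the radius have polynomial length. Hence
Fact \ref{fact:convex} applies.

\begin{algo}[norm maximization under $k$ conic constraints]\label{alg}
The input is problem \eqref{eq:NM} and a power of two $\eps\le2^{-30}$.
\begin{enumerate}
\item[\bf 0.] \textbf{Center and scale.} Apply Lemma \ref{lem:center}. Run Steps
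1--3 with $C$ divided by each power of two in a range $2^{\pm\sigma^{O(1)}}$ that
contains $R$.
\item[\bf 1.] \textbf{Reduce the dimension.} For each $\mu\in\Lambda$ such that
$V=V(I,0,\mu)$ has dimension at most $13k/\eps^2$:
\begin{enumerate}
\item[(1.1)] let the rows of $P$ be a rational orthogonal basis of $V$ with lengths
in $[1-\eps,1]$;
\item[(1.2)] compute $g$ by Proposition \ref{prop:second}.
\end{enumerate}
\item[\bf 2.] \textbf{List the guesses.} For each such $(P,g)$, and each
$\mu'\in\Lambda$ such that $W=V(P,g,\mu')$ has dimension at most $28k$, list the
pairs $(w,r)$ where
\begin{enumerate}
\item[(2.1)] $w$ belongs to an $\eps$-net of $\{w\in W:\|w\|\le2\}$;
\item[(2.2)] the $r_i$ are positive multiples of $\eps$ with $\sum_ir_i\le10k$.
\end{enumerate}
\item[\bf 3.] \textbf{Solve and round.} For each $(P,g,w,r)$, maximize $\Theta$ on
$\mathcal{B}$ within $\eps$. If the result lies in $\cR_3$, round it to
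$\hat x\in F$ by Lemma \ref{lem:round}.
\item[\bf 4.] \textbf{Return} the point $x^0+\hat x$ with the largest value of the
original objective.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:norm}
For rational $0<\eps\le1/2$, a rational feasible point $x$ of \eqref{eq:NM} with
$\|Cx\|\ge(1-\eps)R$ can be found deterministically in time
$(1/\eps)^{O(k)}\sigma^{O(1)}$.
\end{theorem}

\begin{proof}
We show that Algorithm \ref{alg} attains $(1-316\eps)R$ within this time. The
theorem follows by dividing $\eps$ by a constant.

\emph{Running time.} There are $\sigma^{O(1)}$ scales. There are at most
$\eps^{-24k}$ choices of each of $\mu$ and $\mu'$, and at most $(10e/\eps)^k$
choices of $r$. For the net, use a grid with spacing of order $\eps/\sqrt{\dim W}$
in a rational orthogonal basis of $W$ whose vectors have nearly unit length. A
volume comparison shows that it has $\eps^{-O(k)}$ points in the ball. All numbers
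have length polynomial in $\sigma$ and $1/\eps$. The bound follows from Fact
\ref{fact:convex}, Lemma \ref{lem:round} and Proposition \ref{prop:second}.

The condition $\frac12\le R\le1$ plays no part in the time bounds or in the
feasibility of $\hat x$. So it remains to estimate the objective at the scale for
which \eqref{eq:standing} holds.

\emph{Step 1.} Let $(x_1,\Gamma_1)$ maximize $J_{I,0}$ on $\cR_1$. Its value is at
least $R^2$, since $F\times\{0\}\subseteq\cR_1$. Take $V$ from Proposition
\ref{prop:first}, with the corresponding $P$ and $g$. Since
$\|y(x_1)\|\le\sqrt2$,
\[
\|Py(x_1)+g\|\ge(1-\eps)\big(\|y(x_1)\|-\eps\big)-\eps\ge\|y(x_1)\|-4\eps.
\]
Hence $\max_{\cR_1}J_{P,g}\ge R^2-12\eps$.

\emph{Step 2.} Let $(x_2,\Gamma_2)$ attain this maximum, and let
$\bar y=Py(x_2)+g$. By Proposition \ref{prop:second}, some listed $w$ satisfies
$\|w-\bar y\|\le2\eps$. By \eqref{eq:rho}, the vector with entries
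$r_i=\eps\lceil\rho_i(x_2,\Gamma_2)/\eps\rceil$ is listed too. For this choice,
\eqref{eq:major} shows that the penalty in $\Theta$ vanishes at $(x_2,\Gamma_2)$.
Therefore
\[
\Theta(x_2,\Gamma_2)
=J_{P,g}(x_2,\Gamma_2)-\|w-\bar y\|^2-\eps\,s(\Gamma_2)\ge R^2-15\eps.
\]

\emph{Step 3.} The computed pair $(x,\Gamma)\in\mathcal{B}$ thus has
$\Theta(x,\Gamma)\ge R^2-16\eps>0$. Without its penalty, $\Theta$ is at most
$\|Py(x)+g\|^2+s(\Gamma)$. On $\mathcal{B}$ this is at most $N+10$, because
$\|y(x)\|\le3$ and $s(\Gamma)\le N\delta$. It follows that
$H_i\le H_i^r\le1+3\eps$ for all $i$, so $(x,\Gamma)\in\cR_3$. Now
$\|y(x)\|\le\sqrt2$, and hence $\|Py(x)+g\|^2\le\|y(x)\|^2+3\eps$. Lemma
\ref{lem:round} gives
\[
\|y(\hat x)\|^2\ge\Theta(x,\Gamma)-63\eps\ge R^2-79\eps\ge(1-316\eps)R^2,
\]
which implies the claim.
\end{proof}

The main result follows.

\begin{theorem}\label{thm:main}
Let $D\subseteq\R^n$, finite or infinite, be given by a conic description of order
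$k$. Let $L$ be any nontrivial rational subspace, and let $\eps,\eta\in(0,1/2]$ be
rational. A deterministic algorithm returns a nonzero rational $v\in L$ with
\[
\CM_L(D)\ \le\ h_D\Big(\frac{v}{\|v\|}\Big)\ \le\ \frac1{\|v\|}\ \le\
(1+\eps)\max\{\CM_L(D),\eta\}
\]
in time $(1/\eps)^{O(k)}\sigma^{O(1)}$. The tolerance $\eta$ affects the running
time only through its binary length.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:norm}, with accuracy $\eps/2$, to the set in Lemma
\ref{lem:polar}. It returns a point $(v,z)$ with $h_D(v)\le1$ and
$\|v\|\ge(1-\eps/2)/\max\{\CM_L(D),\eta\}$. Finally,
$(1-\eps/2)^{-1}\le1+\eps$.
\end{proof}

\begin{remark}\label{rem:neg}
If $1/\|v\|>(1+\eps)\eta$, then $\CM_L(D)$ is positive, and $1/\|v\|$ gives it
within a factor $1+\eps$. Otherwise $\CM_L(D)\le2\eta$. When $\CM_L(D)>0$, squaring
$\eta$ repeatedly reaches the first case, at a cost polynomial in
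$\log(2/\CM_L(D))$. A negative cosine measure equals the minimum of the convex
function $h_D$ on the unit ball of $L$, as observed for finite sets in \cite{AHJ}.
For finite unions of vectors and spheres, $h_D$ is explicit, so Fact
\ref{fact:convex} gives that value within $\eta$ in polynomial time.
\end{remark}

We finish by showing that the exponent cannot be lowered. We use the Exponential
Time Hypothesis (ETH) through the following consequence of the sparsification lemma
\cite{IPZ} and of Schaefer's reduction \cite{Schaefer}. There is a constant $c>0$
such that 1-in-3-SAT, with at most $\nu$ variables and at most $\nu$ clauses,
cannot be decided in time $O(2^{c\nu})$. The encoding of clauses by digits in the
proof follows P\u{a}tra\c{s}cu and Williams \cite{PW}.

\begin{theorem}\label{thm:lower}
Assume ETH, and let $f$ be any function. No algorithm approximates $\CM_L(D)$
within a factor $1+\eps$ in time $f(k)(\sigma/\eps)^{o(k)}$. No algorithm decides
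whether $\CM_L(D)=1/\sqrt k$ in time $f(k)\sigma^{o(k)}$. Both statements hold even
when $D\cup\{0\}$ is a union of $k$ mutually orthogonal coordinate subspaces and
$\CM_L(D)\ge1/\sqrt k$.
\end{theorem}

\begin{proof}
Fix an integer $p$ and an instance of 1-in-3-SAT. Split the variables into $p$
groups and the clauses into $p$ groups, each of size at most $\lceil\nu/p\rceil$.
Let $q=2^{\lceil\nu/p\rceil}$ and $B=pq^2$. Number the assignments of each variable
group from $1$ to $q$, with repetitions if needed.

Let $a_{ijl}$ be the integer with one base-$4$ digit for each clause of group $l$,
equal to the number of literals of that clause made true by assignment $j$ of
variable group $i$. Let $t_l$ have all these digits equal to $1$. No carries occur
in the sums below. So the instance is satisfiable if and only if there are
$j_1,\dots,j_p$ with
\begin{equation}\label{eq:sum}
\sum_ia_{ij_il}=t_l\qquad(l=1,\dots,p).
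\end{equation}

Consider the following $4p$ quadratic forms in $x=(x_0,(x_{ij}),(z_i))$:
\[
\sum_jx_{ij}^2-x_0^2,\qquad
\sum_jj\,x_{ij}^2-z_ix_0,\qquad
\sum_jj^2x_{ij}^2-z_i^2,\qquad
\sum_{i,j}a_{ijl}x_{ij}^2-t_lx_0^2.
\]
A solution of \eqref{eq:sum} gives a common zero: take $x_0=x_{ij_i}=1$, $z_i=j_i$,
and all other coordinates $0$.

Conversely, suppose that at some unit vector all the forms have absolute value at
most $\gamma=1/(300B^3)$. The first and third families give
$1\le3B(x_0^2+\gamma)$, so $x_0^2\ge1/(4B)$. Rescale so that $x_0=1$. The forms are
then bounded by $\gamma'=4B\gamma$, and $|z_i|\le2q$. The first three families give
\[
\sum_j(j-z_i)^2x_{ij}^2\le(1+|z_i|)^2\gamma'\le9B\gamma'.
\]
Let $j_i$ be an index nearest to $z_i$. Then
$\sum_{j\ne j_i}x_{ij}^2\le36B\gamma'$ and $|x_{ij_i}^2-1|\le37B\gamma'$. Since
$0\le a_{ijl}\le q^2$, the fourth family gives
\[
\Big|\sum_ia_{ij_il}-t_l\Big|\le74B^2\gamma'<1.
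\]
The left side is an integer, so \eqref{eq:sum} holds.

Let $Q_1,\dots,Q_k$, with $k=8p$, be the symmetric matrices of these forms and of
their negatives. Each $4BI+2Q_i$ is an integer, diagonally dominant matrix with
positive diagonal. So it equals $G_i^\top G_i$ for a matrix $G_i$ with $B^{O(1)}$
rows, each of the form $e_a^\top$ or $(e_a\pm e_{a'})^\top$. Let $L$ be the range
of the map $x\mapsto(G_1x,\dots,G_kx)$. Let $D$ consist of the nonzero vectors
supported in one of the $k$ blocks. Since $\sum_iQ_i=0$,
\[
\CM_L(D)^2=\min_{\|x\|=1}\frac{\max_i\|G_ix\|^2}{\sum_i\|G_ix\|^2}
=\frac1k\Big(1+\frac1{2B}\min_{\|x\|=1}\max_i|x^\top Q_ix|\Big).
\]
This equals $1/k$ if the instance is satisfiable. Otherwise it exceeds
$(1+\gamma/(2B))/k$. The accuracy $\eps=\gamma/(16B)$ separates the two cases, and
$\sigma/\eps\le B^{O(1)}$.

For fixed $p$, either algorithm would therefore decide the instance in time
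$O(2^{\nu\,o(k)/k})$, where the leading constant depends on $p$. For $p$ large
enough, this contradicts ETH.
\end{proof}

\section{Conclusion}\label{sec:conc}

The algorithm of \cite{AHJ} requires a finite set and the subspace that it spans.
Theorem \ref{thm:main} lifts both requirements for sets with a conic description.
By Proposition \ref{prop:examples}, these include finite unions of vectors,
subspaces, spheres, polyhedral cones and ellipsoidal cones. The running time is
$(1/\eps)^{O(k)}$ times a fixed polynomial. Lemma \ref{lem:center} keeps the
conditioning out of the exponential factor, and Propositions \ref{prop:first} and
\ref{prop:second} do the same for the dimension. Theorem \ref{thm:lower} shows,
under ETH, that the exponent is optimal up to a constant and that the approximation
cannot be avoided at this cost.

Some limits should be noted. The algorithm returns one approximate cosine vector,
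not the whole cosine vector set. Negative values are computed only in the cases of
Remark \ref{rem:neg}. The constants are large, the algorithm has not been
implemented, and for finite sets it is no faster than enumeration. The best
constant in the exponent remains to be determined.

\end{document}
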